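\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[left=2.8cm,top=2cm,bottom=2cm,right=2.8cm]{geometry}

\newcommand{\qed}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Reynolds--Torres bound on the mean opinion and its attainment, from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: For a nonlinear opinion model on a symmetric network, Reynolds and Torres bounded the mean equilibrium opinion and gave a criterion for the bound to be attained, assuming that the maximizing state has distinct coordinates. We read the bound, the criterion and an optimal network from one identity, without compactness, Lagrange multipliers or a recursive construction. The identity also gives the exact distance to the bound. It shows that the strict inequalities of the original criterion characterize attainment by a connected network, and that weak inequalities are needed for arbitrary networks. A separate short argument extends the weak criterion to repeated coordinates.\\

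\noindent{\bf AMS Subject Classification: 91D30}.

\section{Introduction}\label{sect1}

The opinions held in a community depend both on what its members believe and on who talks to whom. Two groups with the same private convictions may therefore settle on different average opinions, and it is natural to ask how much can be gained by choosing the pattern of communication well.

The classical models of social influence \cite{DG,FJ} are linear; see \cite{PT} for a survey. Here we work with the nonlinear system
\begin{equation}\label{model}
x_i'=\sum_{j=1}^N a_{ij}(x_j-x_i)+\sigma_i(u_i-x_i)x_i,\qquad i=1,\ldots,N,
\end{equation}
which comes from \cite{LRS,ReTu}. Each of the $N\geq2$ agents has an opinion $x_i$, a conviction $u_i>0$ and a stubbornness $\sigma_i>0$. The connectivity matrix $A=(a_{ij})$ ranges over the set $\A$ of symmetric nonnegative matrices with zero diagonal. We call $A$ \emph{connected} if the pairs with $a_{ij}>0$ form a connected graph on the $N$ agents. For each $A\in\A$, the equilibrium equations
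\begin{equation}\label{eq}
\sum_{j=1}^N a_{ij}(x_j-x_i)=\sigma_ix_i(x_i-u_i),\qquad i=1,\ldots,N,
\end{equation}
have exactly one solution $x$ with positive coordinates \cite{ReTu}.\footnote{This fact is part of the setting, here as in \cite{RT}. For completeness we recall standard arguments. For existence, minimize $\frac12\sum_{i<j}a_{ij}(x_i-x_j)^2+\sum_i\sigma_i(x_i^3/3-u_ix_i^2/2)$ on $[\min u,\max u]^N$. The $i$-th partial derivative is $\leq0$ where $x_i=\min u$ and $\geq0$ where $x_i=\max u$, so it vanishes at a minimizer, and this is \eqref{eq}. For uniqueness, let $x,w$ be positive solutions and let $i$ maximize $x_i/w_i$. Then $\sigma_i(x_i-u_i)=\sum_ja_{ij}(x_j/x_i-1)\leq\sum_ja_{ij}(w_j/w_i-1)=\sigma_i(w_i-u_i)$. Hence $x\leq w$, and by symmetry $x=w$.} We write $\M(A)=\frac1N\sum_ix_i$ for its mean. The problem of the highest mean opinion ({\bf HMO}) is to {\bf maximize $\M$ over $\A$ when $u$ and $\sigma$ are given}.

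In ecology, \eqref{model} describes logistic patches coupled by dispersal, and $N\M(A)$ is the total biomass; see for instance \cite{RuTo}. For two patches, the best dispersal rate was found in \cite[Section 4]{JOSP} by maximizing over an ellipse. The general case is the subject of Reynolds and Torres \cite{RT}. Their main result consists of an explicit bound $\M(A)\leq\M^*$ and a partial-sum criterion for its attainment, together with a chain of agents that attains it \cite[Theorems 2 and 4]{RT}. The criterion assumes that the maximizing state has distinct coordinates. Their proof, the only one we know for general $N$, has three stages: a maximization over a compact ellipsoid by Lagrange multipliers, a summation of equations for necessity, and an equation-by-equation recursion for sufficiency.

We replace the three stages by one. If \eqref{eq} is centered at the candidate state \emph{before} it is summed, the result is an equivalent system whose last equation is the bound and whose other equations give both directions of the criterion. The candidate state, the partial sums, the chain and the use of summation for necessity are all due to \cite{RT}. The tools are classical as well. The centering is the completion of squares behind the Cauchy--Schwarz inequality, and partial sums are the usual way of describing transfers in majorization \cite{HLP} and cuts in network flows \cite{Gale}.

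Section \ref{sect2} contains the whole proof of the main theorem, and a correction to a boundary case of its original statement. The later sections are complements. Section \ref{sect3} treats repeated coordinates, Section \ref{sect4} gives a closed formula for equal stubbornness, and Section \ref{sect5} determines the {\bf HMO} when the agent of lowest conviction is more stubborn than the others, who are equally stubborn. Section \ref{sect6} collects some final remarks.

\section{The upper bound and the optimal connectivity matrix}\label{sect2}

Define
$$
c=\sqrt{\frac{\sum_i\sigma_iu_i^2}{\sum_i\sigma_i^{-1}}},\qquad
z_i=\frac{u_i}{2}+\frac{c}{2\sigma_i},\qquad
g_i=\sigma_iz_i(z_i-u_i)=\frac14\left(\frac{c^2}{\sigma_i}-\sigma_iu_i^2\right),\qquad
G_k=\sum_{i\leq k}g_i .
$$
The definition of $c$ says that $G_N=0$. The positive vector $z$ is the ideal state of \cite{RT}, and its mean is
$$
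\M^*=\frac1{2N}\left(\sum_iu_i+\sqrt{\sum_i\sigma_i^{-1}}\,\sqrt{\sum_i\sigma_iu_i^2}\right).
$$
We say that $A\in\A$ is \emph{ideal} if $\M(A)=\M^*$.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] If $A\in\A$ has positive equilibrium $x$, then
\begin{equation}\label{gap}
\M(A)=\M^*-\frac1{cN}\sum_{i=1}^N\sigma_i(x_i-z_i)^2 .
\end{equation}
Hence $\M(A)\leq\M^*$, and $A$ is ideal if and only if $x=z$, that is, if and only if
\begin{equation}\label{lin}
\sum_{j=1}^Na_{ij}(z_j-z_i)=g_i,\qquad i=1,\ldots,N.
\end{equation}
\item[(ii)] Assume that the $z_i$ are distinct, and number the agents so that $z_1<\cdots<z_N$. An ideal matrix exists if and only if $G_k\geq0$ for all $k<N$. A connected ideal matrix exists if and only if $G_k>0$ for all $k<N$. In both cases one may take the chain
\begin{equation}\label{chain}
a_{k,k+1}=a_{k+1,k}=\frac{G_k}{z_{k+1}-z_k}\quad(k<N),\qquad a_{ij}=0\quad\mbox{otherwise}.
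\end{equation}
\end{itemize}
\end{theorem}

\Proof
Put $x=z+y$. Since $\sigma_i(2z_i-u_i)=c$, the right-hand side of \eqref{eq} equals $g_i+cy_i+\sigma_iy_i^2$. Two vectors are equal exactly when their partial sums are equal, and in the $k$-th partial sum of the left-hand side the terms with $i,j\leq k$ cancel in pairs. Thus \eqref{eq} is \emph{equivalent} to
\begin{equation}\label{key}
\boxed{\ \sum_{i\leq k<j}a_{ij}(x_j-x_i)=G_k+\sum_{i\leq k}\left(cy_i+\sigma_iy_i^2\right),\qquad k=1,\ldots,N.\ }
\end{equation}
For $k=N$ this reads $0=cN(\M(A)-\M^*)+\sum_i\sigma_iy_i^2$, which gives (i).

Consequently, $A\in\A$ is ideal if and only if \eqref{key} holds with $y=0$, that is,
\begin{equation}\label{cut}
\sum_{i\leq k<j}a_{ij}(z_j-z_i)=G_k,\qquad k=1,\ldots,N-1.
\end{equation}
When $z_1<\cdots<z_N$, the left-hand side is nonnegative, and it is positive if $A$ is connected. For the chain \eqref{chain} it reduces to the single term $G_k$. The chain lies in $\A$ when all these $G_k$ are nonnegative, and is connected when they are positive. This gives (ii).
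\qed

\begin{remark}\label{rem1}
{\rm In \cite[Theorem 4]{RT}, the condition $G_1,\ldots,G_{N-1}>0$ is stated to be equivalent to the existence of a ``non-trivial non-negative'' solution of \eqref{lin}, while the proof of necessity starts from a ``positive'' solution. For $z_1<\cdots<z_N$, equation \eqref{cut} settles each reading.
\begin{itemize}
\item For \emph{connected} solutions the equivalence holds, by Theorem \ref{main}.
\item It also holds for solutions with \emph{all off-diagonal entries positive}. Such a solution is connected. Conversely, $a_{k,k+1}$ occurs only in the $k$-th equation of \eqref{cut}. So we may set $a_{ij}=\varepsilon$ for $|i-j|\geq2$ and solve for each $a_{k,k+1}$, which is positive if $G_k>0$ and $\varepsilon>0$ is small.
\item A solution that is merely \emph{nonzero} exists if and only if the $G_k$ are nonnegative and not all zero. Indeed, $a_{ij}>0$ with $i<j$ forces $G_i>0$, and the chain gives the converse. Under this reading the strict condition is sufficient but not necessary, as the next example shows.
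\end{itemize}}
\end{remark}

\noindent{\bf Example. }Take $u=(1,1,7)$ and $\sigma=(5,1,1)$. Then $c=5$, $z=(1,3,6)$ and $g=(0,6,-6)$. Although $G_1=0$, the single link $a_{23}=a_{32}=2$ solves \eqref{lin} and attains $\M^*=10/3$.

\section{Agents with the same ideal opinion}\label{sect3}

If two of the $z_i$ coincide, formula \eqref{chain} is not defined, and the criterion of \cite{RT} does not apply. The weak criterion remains true once ties are broken in the right way. In place of the chain we use the north-west corner rule for transportation problems (see \cite{Hof}).

\begin{proposition}\label{ties}
Number the agents so that $z_1\leq\cdots\leq z_N$ and so that $g_i$ is nondecreasing within each group of equal $z_i$. Then an ideal matrix exists if and only if $G_k\geq0$ for all $k<N$.
\end{proposition}

\Proof
Equation \eqref{cut} was derived without any assumption on $z$, and it gives necessity as before.

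For sufficiency, write $g_i^\pm=\max(\pm g_i,0)$, $P_k=\sum_{i\leq k}g_i^+$ and $Q_k=\sum_{i\leq k}g_i^-$, with $P_0=Q_0=0$. Then $Q_k\leq P_k$ and $Q_N=P_N$. Let $f_{ij}$ be the length of $[P_{i-1},P_i]\cap[Q_{j-1},Q_j]$. Both families of intervals tile $[0,P_N]$, so
$$
\sum_j(f_{ij}-f_{ji})=g_i^+-g_i^-=g_i .
$$
If $f_{ij}>0$, then $P_{i-1}<Q_j\leq P_j$, so $i\leq j$. Also $g_i>0>g_j$, so our numbering forces $z_i<z_j$. Therefore the matrix with $a_{ij}=(f_{ij}-f_{ji})/(z_j-z_i)$ for $z_i\neq z_j$, and $a_{ij}=0$ otherwise, lies in $\A$ and solves \eqref{lin}.
\qed

\section{A closed formula for equal stubbornness}\label{sect4}

By \cite[Theorem 5]{RT}, the bound is attained when the stubbornness is constant and the convictions are distinct. In fact an ideal matrix can be written down without ordering the agents and without assuming distinct convictions.

\begin{corollary}\label{unif}
If $\sigma_i=\sigma$ for all $i$, then the matrix
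\begin{equation}\label{complete}
a_{ij}=\frac{\sigma(u_i+u_j)}{2N}\qquad(i\neq j)
\end{equation}
is ideal. If moreover $u_1<\cdots<u_N$, then the chain \eqref{chain} is connected and ideal.
\end{corollary}

\Proof
Here $z_j-z_i=(u_j-u_i)/2$ and $g_i=\frac{\sigma}{4N}\sum_j(u_j^2-u_i^2)$, so \eqref{complete} solves \eqref{lin}. If the $u_i$ increase strictly, so do the $z_i$, and $G_k=\frac{\sigma}{4N}\sum_{i\leq k<j}(u_j^2-u_i^2)>0$ for $k<N$.
\qed

\section{Pruning one stubborn agent}\label{sect5}

When no ideal matrix exists, Reynolds and Torres propose to \emph{prune} the network, that is, to isolate some agents. They study the family
\begin{equation}\label{family}
u_1<\cdots<u_N,\qquad\sigma_1=\mu,\qquad\sigma_2=\cdots=\sigma_N=\sigma,
\end{equation}
and prescribe isolating the first agent once $\mu$ reaches
$$
\mu_+=\frac{\sigma q}{u_1}>\sigma,\qquad\mbox{where}\quad q=\sqrt{\frac1{N-1}\sum_{j\geq2}u_j^2}.
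$$
The next result recovers parts 1 and 2 of \cite[Theorem 6]{RT}, and shows that this prescription is optimal among all matrices of $\A$.

\begin{proposition}\label{prune}
Assume \eqref{family}.
\begin{itemize}
\item[(i)] There is $\mu_-\in(0,\sigma)$ such that the chain \eqref{chain} is connected and ideal for $\mu_-<\mu<\mu_+$.
\item[(ii)] If $\mu\geq\mu_+$, then
$$
\max_{A\in\A}\M(A)=\frac1N\left(u_1+\sum_{j\geq2}\frac{u_j+q}{2}\right),
$$
and the maximum is attained by a matrix that isolates the first agent.
\end{itemize}
\end{proposition}

\Proof
(i) Let $\sigma\leq\mu<\mu_+$. Then $z_1<\cdots<z_N$. The number $c^2$ is the mean of $(\mu u_1)^2$ and the larger number $(\sigma q)^2$, with weights proportional to $1/\mu$ and $(N-1)/\sigma$. Hence $c>\mu u_1$, that is, $G_1>0$. Since $g_2>\cdots>g_N$, the sequence $G_1,\ldots,G_N$ is concave, and it ends at $0$. So $G_k>0$ for all $k<N$. By continuity, the ordering of the $z_i$ and the positivity of these $G_k$ persist for $\mu$ slightly below $\sigma$. Now apply Theorem \ref{main}.

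(ii) Let $x$ be the positive equilibrium of some $A\in\A$. At an index $i$ where $x_i$ is least, \eqref{eq} gives $x_i\geq u_i$. Thus $x_1\geq u_1$ and $\mu x_1\geq\sigma q$. Using this for the first agent, and centering the others at $w_j=(u_j+q)/2$, we get
$$
\mu x_1(x_1-u_1)\geq\sigma q(x_1-u_1),\qquad
\sigma x_j(x_j-u_j)\geq\frac\sigma4(q^2-u_j^2)+\sigma q(x_j-w_j)\quad(j\geq2).
$$
The left-hand sides add up to $0$ by \eqref{eq}, and $\sum_{j\geq2}(q^2-u_j^2)=0$. Hence $\sum_ix_i\leq u_1+\sum_{j\geq2}w_j$. For equality, isolate the first agent and join the other $N-1$ by \eqref{complete}, with $N-1$ in place of $N$ (no link is needed if $N=2$). The equilibrium is then $(u_1,w_2,\ldots,w_N)$.
\qed

\begin{remark}
{\rm For $N=2$, Proposition \ref{prune} places the onset of polarization at $\sigma_1/\sigma_2=u_2/u_1$. This value should replace the threshold $u_2^2/u_1^2$ in \cite[Theorem 3]{RT}. It agrees with the polarized example $u=(1,2)$, $\sigma=(3,1)$ of that paper.}
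\end{remark}

\section{Conclusions and remarks}\label{sect6}

The main theorem of \cite{RT} follows from writing the equilibrium equations in the form \eqref{key}. Besides shortening the proof, this approach gives the following information.
\begin{itemize}
\item The loss of any network with respect to $\M^*$ is a weighted squared distance from its equilibrium to the ideal state.
\item For distinct ideal opinions, positive partial sums characterize attainment of $\M^*$ by a connected network. Nonnegative partial sums characterize attainment by some network, also for repeated ideal opinions numbered as in Proposition \ref{ties}.
\item For equal stubbornness, the complete network with weights $\sigma(u_i+u_j)/(2N)$ attains the {\bf HMO}.
\end{itemize}

When the criterion fails, we have determined the {\bf HMO} only in the setting of Proposition \ref{prune}(ii). We make no claim about the successive pruning for small $\mu$ in part 3 of \cite[Theorem 6]{RT}. It would be interesting to know whether centering each group of agents at its own ideal state leads to the value of $\sup_{\A}\M$ for arbitrary $u$ and $\sigma$.

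\end{document}
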